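\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}

\title{Wave Breaking or Exponential Mixing for the Damped Camassa--Holm Equation with a Bounded Three Dimensional Random Force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
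We study the periodic Camassa--Holm equation with no viscosity, an arbitrary linear damping $\gamma>0$, and a bounded, decomposable and observable random force with values in $\operatorname{span}\{1,\sin x,\cos x\}$. We prove a dichotomy. Either there are arbitrarily $C^1$-small data that break with positive probability, or the almost surely global classical solutions, observed at integer times, have a unique stationary measure and converge to it in law. In the second case the measure is carried by $H^s(\T)$ for some $s>\frac32$, and the convergence is exponential for $H^2$ data. The two cases are separated by a positive and finite critical amplitude of the force.
\end{abstract}

\keywords{Camassa--Holm equation. Exponential mixing. Wave breaking. Degenerate noise. Controllability}
\subjclass{35R60; 37A25; 93B05; 76B15}
\allowdisplaybreaks
\maketitle

\section{Introduction}

This paper concerns the long time statistics of the damped and randomly forced Camassa--Holm equation on $\T=\R/2\pi\mathbb{Z}$,
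\begin{equation}\label{CH}
\begin{cases}
u_t-u_{txx}+2\kappa u_x+3uu_x+\gamma(u-u_{xx})=2u_xu_{xx}+uu_{xxx}+\eta(t,x),\\
u(0,x)=u_0(x),
\end{cases}
\end{equation}
where $\kappa\ge0$ and $\gamma>0$. Without damping and force, this is the shallow water model of \cite{FF,CH}. The damping term is the usual one (see \cite{WY}), and it has no smoothing effect. Solutions with $C^1$ data exist locally in time \cite{Mis}. They may \emph{break}: the slope becomes unbounded in finite time while $u$ stays bounded \cite{CE}.

Chowdhury, Dutta and Mondal \cite{CDM} proved that the undamped equation is approximately controllable in $H^s(\T)$, $s>\frac32$, by forces with values in
$$\cH=\operatorname{span}\{1,\sin x,\cos x\}.$$
For viscous fluids, theorems of this kind have a statistical counterpart: a random force in the same few modes selects a unique equilibrium. We ask whether this is so for classical solutions of \eqref{CH}. There are two difficulties. The equation is quasilinear, so its flow is not asymptotically smoothing in the way semilinear flows are. Also, the force that should produce mixing can make waves break. We show that breaking is the only obstruction.

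We use the bounded noises of Kuksin, Nersesyan and Shirikyan \cite{KNS}. Let $E=L^2(0,1;\cH)$, and let $\eta(t)=\eta_k(t-k+1)$ for $k-1\le t<k$, where the $\eta_k\in E$ are independent with a common law $\ell$. We make two assumptions.
\begin{itemize}
\item[(N1)] \emph{Decomposability.} $\eta_k=\sum_j b_j\xi_{jk}e_j$, where $(e_j)$ is an orthonormal basis of $E$, $b_j>0$ and $\sum b_j^2<\infty$. The $\xi_{jk}$ are independent, and their densities are Lipschitz on $\R$, positive on $(-1,1)$ and zero elsewhere.
\item[(N2)] \emph{Observability.} For $\ell$-almost every $\zeta$ the following holds. If $A:[0,1]\to\cH$ is Lipschitz and $(A(t),\zeta(t))_{L^2}$ agrees almost everywhere with a continuous function, then $A\equiv0$.
\end{itemize}
The standard example is \emph{Haar noise}. Here the three coordinates of $\eta_k$ are constant multiples of independent copies of $\xi_0+\sum_{j\ge1}j^{-2}\sum_l\xi_{jl}h_{jl}(t)$. The $h_{jl}$ are the $L^\infty$-normalised Haar functions of generation $j$, and the coefficients are i.i.d.\ with a density as in (N1); see \cite[Section 5.2]{KNS}. In general the support of $\ell$ is the compact convex set $\cK=\{\sum b_jt_je_j:|t_j|\le1\}$. We write $\|\cdot\|$ for the supremum norm on $\T$, and $\|u\|_{C^1}=\max(\|u\|,\|u_x\|)$.

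\begin{definition}
A force is \emph{admissible} if each of its unit time pieces belongs to $\cK$. We denote by $\cG$ the set of $u_0\in C^1(\T)$ for which the solution of \eqref{CH} is almost surely global.
\end{definition}

The values $u(k)$, $k=0,1,2,\dots$, form a Markov chain on $\cG$. Our main result is the following dichotomy.

\begin{theorem}\label{main}
Let $\gamma>0$, $\kappa\ge0$, and let $\eta$ satisfy \emph{(N1)} and \emph{(N2)}. Then exactly one of the following holds.
\begin{itemize}
\item[(a)] \emph{Breaking.} For every $\rho>0$ there is a smooth $u_0$ with $\|u_0\|_{C^1}\le\rho$ whose solution breaks with positive probability.
\item[(b)] \emph{Mixing.} The set $\cG$ contains a neighbourhood of zero in $C^1$, and the chain has a unique stationary measure $\mu$ on $\cG$. For every $u_0\in\cG$, the law of $u(k)$ converges weakly to $\mu$ in $C^1$. Moreover, there are $r\in(1,2]$, $s>\frac32$ and $c>0$ such that $\mu$ is concentrated on $W^{2,r}\subset H^s$ and
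\begin{equation}\label{rate}
\Big|\E F(u(k))-\int F\,d\mu\Big|\le C(u_0)e^{-ck}
\end{equation}
for every $u_0\in\cG\cap W^{2,r}$ and every $1$-Lipschitz function $F:H^s\to[-1,1]$.
\end{itemize}
\end{theorem}

Note that $H^2\subset W^{2,r}$. The second theorem says when each alternative occurs.

\begin{theorem}\label{second}
Let $\gamma,\kappa,\eta$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] There is $\sigma_*\in(0,\infty)$ such that the force $\sigma\eta$ satisfies \emph{(b)} for $0<\sigma<\sigma_*$ and \emph{(a)} for $\sigma>\sigma_*$. For all sufficiently large $\sigma$, the solution issued from any $u_0\in C^1$ breaks almost surely.
\item[(ii)] If $\sup_{\zeta\in\cK}\|\zeta\|_{L^\infty((0,1)\times\T)}<\gamma\kappa$, then \emph{(b)} holds, and $\cG$ contains every $u_0\in C^1$ with $u_0-u_0''+\kappa\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}
The absence of breaking does limit the amplitude of the noise, but it does not make the dynamics contractive. In the Appendix we find, within the range of Theorem \ref{second}(ii), one admissible force with two different travelling wave solutions. We do not prove that every solution breaks as soon as $\sigma>\sigma_*$. We also say nothing about weak continuations after breaking, or about forces that are white in time.
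\end{remark}

The propagation of a few forced modes by a quadratic nonlinearity was first used for control by Agrachev and Sarychev \cite{AS}. Mixing with very degenerate noise was proved for the two dimensional Navier--Stokes system by Hairer and Mattingly \cite{HM}, and for parabolic equations with bounded noise in \cite{KNS}. Weakly damped semilinear equations were reached more recently. Liu, Wei, Xiang, Zhang and Zhao \cite{LWXZZ} treated wave equations with localised noise, and KdV with localised noise followed in \cite{CXZZ}. Noise in a few Fourier modes is treated by Chen, Xiang and Zhang \cite{CXZ} for Schr\"odinger equations and by Liu and Lu \cite{LL} for the cubic wave equation. In these works compactness comes from parabolic smoothing or from the gain of regularity in a semilinear Duhamel term.

Less is known for quasilinear inviscid equations. For the Burgers equation the dissipation is supplied by shocks \cite{EKMS}. For the damped Euler equation with bounded noise, Bai, Feng and Zhao \cite{BFZ} proved exponential mixing when the damping is sufficiently large. For stochastic Camassa--Holm equations, long time behaviour and invariant measures are studied in \cite{APT,LYZ}, and wave breaking with additive noise in \cite{SSZ}. We know of no earlier mixing theorem for \eqref{CH} with degenerate additive noise, nor of a quasilinear equation for which mixing was shown to persist up to the threshold of singularity formation.

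The main new point is that \emph{the absence of breaking forces regularity}. Let $q(t,y)$ be the flow of $u$. The quantity $a=e^{-\gamma t}/q_y$ plays two roles. It is the factor by which the flow amplifies the mass of the momentum $m=u-u_{xx}+\kappa$. It is also the factor by which the Riccati equation for the slope amplifies a perturbation. A very narrow ripple changes the slope at one point and has almost no effect on anything else. So if small waves do not break, then $a$ is bounded. Periods during which the noise is small improve this bound to
$$\E\sup_y a^\theta\le Ce^{-ct},$$
and $m$ is then controlled in $L^r$ for some $r>1$. With this much regularity, the difference of two solutions, measured in the supremum norm, is a damped transported function plus a compact remainder. The three forced modes can cancel the remainder.

This last part of the argument adapts known ideas. The splitting into a damped and a compact part is used in \cite{LWXZZ,CXZ,LL}. Observability and the shift of the noise come from \cite{KNS}, and the weighted contraction argument from \cite{HMS}. The computation that generates all Fourier modes from $\cH$ is that of \cite{CDM}. The paper is arranged as follows.
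\begin{itemize}
\item Section 2 states the propositions we need and proves controllability of the linearised equation.
\item Section 3 proves Theorem \ref{main}.
\item Section 4 proves the remaining propositions.
\item Section 5 proves Theorem \ref{second}, and the Appendix contains the example.
\end{itemize}

\section{Existence and properties}

Let $G(x)=\cosh(x-\pi)/(2\sinh\pi)$, $0\le x\le2\pi$, be the Green function of $1-\partial_{xx}$ on $\T$. Thus $(G'*g)_x=G*g-g$, $|G'|\le G$ and $G*\cH=\cH$. We understand \eqref{CH} in the form
\begin{equation}\label{vel}
u_t+uu_x+\gamma u+P[u]_x=G*\eta,\qquad P[u]=G*\big(u^2+\tfrac12u_x^2+2\kappa u\big),
\end{equation}
and write $u(t)=\cR_t(u_0,\eta)$. Let $q$ solve $q_t=u(t,q)$, $q(0,y)=y$, and put $J=q_y$ and $p(t,y)=u_x(t,q(t,y))$. Then $\dot J=pJ$ and
\begin{equation}\label{ric}
\dot p=-\gamma p-\tfrac12p^2+V(t,q),\qquad V=u^2+2\kappa u-P[u]+G'*\eta .
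\end{equation}
Observe that $\|V\|\le C(\|u\|_{H^1}+\|u\|_{H^1}^2+\|\eta\|)$.

\begin{proposition}[Well-posedness]\label{wp}
Let $\gamma,\kappa\ge0$, $u_0\in C^1$ and $\eta\in L^2_{loc}(\R_+;\cH)$. There is a unique maximal solution $u\in C([0,T_*);C^1)$. On compact subintervals it depends continuously on $(u_0,\eta,\gamma,\kappa)$, and it is smooth in $x$ if $u_0$ is. It satisfies
\begin{equation}\label{energy}
\|u(t)\|_{H^1}\le e^{-\gamma t}\|u_0\|_{H^1}+\int_0^te^{-\gamma(t-\tau)}\|\eta(\tau)\|_{L^2}\,d\tau .
\end{equation}
There is a constant $L_1$, depending only on upper bounds for $\gamma$, $\kappa$, $\sup_t\|u(t)\|_{H^1}$ and $\sup_t\int_t^{t+1}\|\eta\|$, such that:
\begin{itemize}
\item[(i)] $u_x(t)\le L_1+\|u_0'\|$ for all $t$, and $u_x(t)\le L_1$ for $t\ge1$;
\item[(ii)] if $\min u_x(t_0)<-L_1$, then $T_*<t_0+1$;
\item[(iii)] if $T_*<\infty$, then $u_x$ is unbounded below.
\end{itemize}
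\end{proposition}

By (ii), (iii) and continuous dependence, breaking is stable under small perturbations. Hence $u_0\in\cG$ if and only if its solution is global for \emph{every} admissible force.

By \eqref{energy} we can fix $R_0\ge4$ such that the ball $\{\|u\|_{H^1}\le R_0\}$ is invariant and absorbing at integer times, for all admissible forces. Let $L=L_1+1$, where $L_1$ corresponds to data in this ball, and set
$$Y=\{u_0\in\cG:\ \|u_0\|_{H^1}\le R_0,\ \ |\partial_x\cR_t(u_0,\eta)|\le L\ \text{ for all }t\ge0\text{ and all admissible }\eta\}.$$
The set $Y$ is closed and bounded in $C^1$, and it is invariant at integer times. Every solution starting in $\cG$ enters $Y$ after a deterministic time. If alternative (a) fails, then all small smooth data lie in $Y$, so there is $\rho\in(0,\frac12]$ with
\begin{equation}\label{ball}
\{u:\|u\|_{C^1}\le2\rho\}\subset Y .
\end{equation}

We compare solutions in a metric that also records the energy density, in the spirit of \cite{BF}:
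$$d(u,v)=\|u-v\|+\sup\Big\{\int_\T(v_x^2-u_x^2)\varphi\,dx:\ \varphi\in C^1,\ \|\varphi\|+\|\varphi_x\|_{L^1}\le1\Big\}.$$
On bounded subsets of $C^1$ we have
\begin{equation}\label{dcomp}
d(u,v)\le C\|u-v\|_{H^1},\qquad d(u,v)\le C\big(1+\|u+v\|_{W^{2,1}}\big)\|u-v\| ,
\end{equation}
the second bound by an integration by parts.

\begin{proposition}[Stability]\label{stab}
Let $u,v$ be solutions with admissible forces $\eta,\hat\eta$, bounded by $M$ in $C^1$ on $[0,t]$. Then, with $C=C(M)$,
$$\|P[u(t)]-P[v(t)]\|_{C^1}\le Cd(u(t),v(t)),\qquad d(u(t),v(t))\le Ce^{Ct}\Big(d(u_0,v_0)+\int_0^t\|\eta-\hat\eta\|\Big).$$
In particular, there is $\Lambda$ such that $d(u(n),v(n))\le e^{\Lambda n}d(u_0,v_0)$ for integer $n$, whenever $u_0,v_0\in Y$ and $\eta=\hat\eta$.
\end{proposition}

The next proposition is the heart of the paper.

\begin{proposition}[Regularity]\label{reg}
Assume \eqref{ball}. There are $r\in(1,2]$, $\theta\in(0,1)$, $c>0$ and $C_0,C_1,R_1\ge1$ such that the following holds, with
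$$\cW(u)=\big(1+\|u-u_{xx}+\kappa\|_{L^r}\big)^\theta,\qquad Y_R=\{u\in Y:\cW(u)\le R\},\qquad Y_\infty=Y\cap W^{2,r}.$$
\begin{itemize}
\item[(i)] If $u_0\in\cG\cap W^{2,r}$, then $\cW(u(t))$ is bounded on bounded time intervals, uniformly over admissible forces. If $u_0\in Y_\infty$, then $\cW(u(t))\le C_1\cW(u_0)$ for $t\le1$, and
$$\E\cW(u(n))\le C_0\big(e^{-cn}\cW(u_0)+\tfrac12\big).$$
\item[(ii)] Given $R$ and $\eps>0$, for every sufficiently large $n$ there is an event of positive probability on which all solutions starting in $Y_R$ satisfy $\|u(n)\|_{C^1}\le\eps$ and $\cW(u(n))\le R_1$.
\item[(iii)] Every solution starting in $\cG$ almost surely visits the ball $\{\|u\|_{C^1}\le\rho/2\}$ at an integer time. If $u_0$ lies in this ball, the laws of $u(n)$ are relatively compact as measures on $C^1$, and all their limit points $\nu$ satisfy $\int\cW\,d\nu\le C$.
\end{itemize}
\end{proposition}

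Here $\cW=\infty$ outside $W^{2,r}$. The function $\cW$ is lower semicontinuous on $C^1$, and the sets $Y_R$ are compact in $C^1$.

Now let $u\in C([0,T];C^1)$ be any function with $\sup_t\|u(t)\|_{W^{2,r}}\le M$, and let $q$ be its flow. The linearisation of \eqref{vel} at $u$ is
\begin{equation}\label{lin}
w_t+uw_x+\gamma w+K_uw=g,\qquad K_uw=G*(u_xw)+G'*\big((2u+2\kappa-u_{xx})w\big).
\end{equation}
Indeed, for $w\in C^1$ an integration by parts gives
\begin{equation}\label{K2}
K_uw=u_xw+G'*(2uw+u_xw_x+2\kappa w).
\end{equation}
For continuous $w$, we understand \eqref{lin} as an integral equation along the curves $q(\cdot,y)$.

\begin{proposition}[Linearised equation]\label{linprop}
Equation \eqref{lin} generates an evolution family $\cU_u(t,\tau)$ on $C(\T)$, with norm at most $C(M,T)$. For each $w\in C(\T)$, the function $\cU_u(t,\tau)w$ depends continuously on $(u,t,\tau)$, where $u$ carries the topology of $C([0,T];C^1)$ and $M$ is fixed. Moreover,
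\begin{equation}\label{split}
\big\|\cU_u(T,0)w-e^{-\gamma T}w\circ q(T)^{-1}\big\|_{C^{1-1/r}}\le C(M,T)\|w\| .
\end{equation}
If $u,v$ are solutions of \eqref{vel} bounded in $W^{2,r}$, with forces $\eta,\hat\eta$, and $\bar u=(u+v)/2$, then
\begin{equation}\label{mid}
v(t)-u(t)=\cU_{\bar u}(t,0)(v_0-u_0)+\int_0^t\cU_{\bar u}(t,\tau)\,G*(\hat\eta-\eta)(\tau)\,d\tau .
\end{equation}
\end{proposition}

\begin{proposition}[Density]\label{dens}
Let $u$ be a solution on $[0,1]$, bounded in $W^{2,r}$, whose force $\zeta$ has the property in \emph{(N2)}. Then the functions $\int_0^1\cU_u(1,\tau)\,G*\xi(\tau)\,d\tau$, $\xi\in E$, are dense in $C(\T)$.
\end{proposition}

\begin{proof}
Let $\nu$ be a measure that annihilates all these functions, and let $\nu_t=\cU_u(1,t)^*\nu$. The family $\nu_t$ is weak-$*$ continuous. Let $\mathcal S$ be the space of smooth $\varphi$ with $\langle\nu_t,\varphi\rangle=0$ for all $t$. Then $\cH\subset\mathcal S$.

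Let $D=\partial_t+u\partial_x$ be the derivative along the flow. If $F$ is continuous and $DF\in L^1(0,1;C(\T))$, then Duhamel's formula for \eqref{lin} gives
\begin{equation}\label{adj}
\frac{d}{dt}\langle\nu_t,F\rangle=\langle\nu_t,DF+\gamma F+K_uF\rangle .
\end{equation}
In particular, $\langle\nu_t,\psi\rangle$ is Lipschitz in $t$ for each smooth $\psi$.

Take $\varphi\in\mathcal S$. By \eqref{adj} and \eqref{K2}, we have $\langle\nu_t,F(t)\rangle=0$ for all $t$, where
$$F=Q(u,\varphi)+2\kappa G'*\varphi,\qquad Q(u,\varphi)=(u\varphi)_x+G'*(2u\varphi+u_x\varphi_x).$$
An integration by parts shows that $Q(u,\varphi)=\varphi u_x+Bu$, where
$$Bu=G*(\varphi_xu)+G'*\big((2\varphi-\varphi_{xx})u\big).$$
The operator $B$ is bounded from $C(\T)$ to $C^1$. By \eqref{vel} and \eqref{ric}, both $u_t-G*\zeta$ and $Du_x-G'*\zeta$ are continuous in $(t,x)$. Hence $DF-Q(G*\zeta,\varphi)$ is continuous.

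Applying \eqref{adj} to $F$, we find that $\langle\nu_t,Q(G*\zeta(t),\varphi)\rangle$ agrees almost everywhere with a continuous function. This expression has the form $(A(t),\zeta(t))_{L^2}$ with $A$ Lipschitz. By (N2), $Q(\psi,\varphi)\in\mathcal S$ for every $\psi\in\cH$. Finally, as in \cite{CDM},
$$Q(e^{ix},e^{ikx})=i(k+1)\,\frac{k^2+k+4}{1+(k+1)^2}\,e^{i(k+1)x},\qquad k\ge1,$$
and the coefficient is not zero. So $\mathcal S$ contains all trigonometric polynomials, and $\nu=\nu_1=0$.
\end{proof}

\section{Proof of Theorem \ref{main}}

The two alternatives exclude each other. We assume that (a) fails, so that \eqref{ball} holds, and prove (b) in four steps. Let $\fP_nF(u_0)=\E F(u(n))$ and $\omega(u,v)=\cW(u)+\cW(v)\ge2$. For two solutions with the same force, starting at $u,v\in Y_\infty$, we write $u_n,v_n$ for their values at time $n$. We also write $\omega=\omega(u,v)$ and $\omega_n=\omega(u_n,v_n)$. By Proposition \ref{reg},
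\begin{equation}\label{lyap}
\omega_{n+1}\le C_1\omega_n,\qquad \E\omega_n\le C_0(e^{-cn}\omega+1)\le2C_0\omega .
\end{equation}

\vspace{2mm}
\textbf{Step 1. Cancelling a compact error by a shift of the noise.} We claim that for each $R$ there is $M_R$ with the following property. Given $\eps>0$ and a compact set $\mathcal C\subset C(\T)$, there are $\delta_0\in(0,1]$ and $C$ such that, whenever
$$u,v\in Y_R,\qquad 0<\delta\le\delta_0,\qquad v-u=\delta(g+\hat g),\qquad g\in\mathcal C,\qquad\|\hat g\|\le\eps,$$
there are random variables $\zeta,\hat\zeta$ with law $\ell$ and an event $\mathcal B$ satisfying
\begin{equation}\label{step1}
\PP(\mathcal B)\le C\delta,\qquad \E\big[\mathbf 1_{\mathcal B^c}\,d(\cR_1(u,\zeta),\cR_1(v,\hat\zeta))\big]\le M_R\,\eps\delta .
\end{equation}

Let $\bar u(t)$ be the average of $\cR_t(u,\zeta)$ and $\cR_t(v,\hat\zeta)$, and define
$$\mathcal E(u,v,\zeta,\hat\zeta,g,\xi)=\cU_{\bar u}(1,0)g+\int_0^1\cU_{\bar u}(1,\tau)\,G*\xi(\tau)\,d\tau .$$
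This map is continuous from $Y_R^2\times\cK^2\times C(\T)\times E$ to $C(\T)$. It is linear in $(g,\xi)$, with norm at most $C_R$.

Fix $(u,g)\in Y_R\times\mathcal C$. By Proposition \ref{dens}, $\inf_\xi\|\mathcal E(u,u,\zeta,\zeta,g,\xi)\|=0$ for almost every $\zeta$. Take a dense sequence $\xi^1=0,\xi^2,\dots$ in $E$, and let $\Phi(\zeta)$ be the first minimiser among $\xi^1,\dots,\xi^k$. By dominated convergence, for large $k$,
\begin{equation}\label{Phi}
\int\|\mathcal E(u,u,\zeta,\zeta,g,\Phi(\zeta))\|\,\ell(d\zeta)<\eps .
\end{equation}
By approximation in $L^1(\ell;E)$, we may assume that $\Phi=\Phi_n\circ\Pi_n$. Here $\Pi_n$ is the orthogonal projection onto $E_n=\operatorname{span}(e_1,\dots,e_n)$ and $\Phi_n\in C_c^\infty(E_n;E_n)$. Condition \eqref{Phi} is open in $(u,g)$. Hence finitely many such maps $\Phi$ serve the whole compact set $Y_R\times\mathcal C$.

For small $\delta$, the map $\mathrm{Id}+\delta\Phi_n$ is a diffeomorphism of $E_n$ with Jacobian $1+O(\delta)$. By (N1), $\ell$ is the product of a measure on $E_n^\perp$ and a measure on $E_n$ with a compactly supported Lipschitz density. So the image of $\ell$ under the bijection $\mathrm{Id}+\delta\Phi$ differs from $\ell$ by at most $C\delta$ in total variation. A maximal coupling gives $\zeta,\hat\zeta$ with law $\ell$ such that $\hat\zeta=\zeta+\delta\Phi(\zeta)$ outside an event $\mathcal B$ of probability at most $C\delta$. Outside $\mathcal B$, formula \eqref{mid} reads
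$$\cR_1(v,\hat\zeta)-\cR_1(u,\zeta)=\delta\,\mathcal E(u,v,\zeta,\hat\zeta,g,\Phi(\zeta))+\delta\,\cU_{\bar u}(1,0)\hat g .$$
We have $\|v-u\|+\|\hat\zeta-\zeta\|_E\le C\delta$, and the topologies of $C(\T)$ and $C^1$ agree on $Y_R$. By uniform continuity on compact sets, for small $\delta_0$ we may replace $(v,\hat\zeta)$ by $(u,\zeta)$ in $\mathcal E$ with an error at most $\eps$. So the supremum norm of the left side has integral at most $(2+C_R)\eps\delta$ over $\mathcal B^c$. The second bound in \eqref{dcomp} now gives \eqref{step1}.

\vspace{2mm}
\textbf{Step 2. A Doeblin--Fortet inequality.} Fix $s\in(\frac32,s_1)$, where $s_1=\frac52-\frac1r$, and let $\chi=1-s/s_1$. We choose the constants in the following order:
$$\lambda=e^{-\gamma/2},\qquad B=e^{2\Lambda},\qquad \alpha=\frac{1-\lambda}{2BC_0C_1},\qquad R=\frac{12BC_0}{\alpha}.$$
Then we choose an integer $N\ge1/(\chi\theta)$ so large that $BC_0C_1e^{-cN}\le\frac14$ and $M_R\le e^{\gamma N/2}$. Put $\beta=1/N$. For $F:Y_\infty\to\R$, set
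$$[F]_0=\sup_{u,v}\frac{|F(u)-F(v)|}{\omega(u,v)},\qquad [F]_1=\sup_{u\ne v}\frac{|F(u)-F(v)|}{d(u,v)^\beta(1+\alpha\omega(u,v))}.$$
By \eqref{lyap}, $[\fP_nF]_0\le2C_0[F]_0$ for all $n$. We claim that
\begin{equation}\label{DF}
[\fP_{N+1}F]_1\le\lambda_1[F]_1+C[F]_0,\qquad\lambda_1=\tfrac12(1+\lambda)<1 .
\end{equation}

Let $u,v\in Y_\infty$ and $\delta=d(u,v)>0$, and run both solutions with the same force up to time $N$. Call the outcome \emph{good} if $\omega\le R$ and $\omega_N\le R$. In that case both solutions are bounded in $W^{2,r}$ on $[0,N]$ by a constant depending on $R$ and $N$. By \eqref{mid} and \eqref{split},
$$v_N-u_N=\delta(g+\hat g),\qquad\|\hat g\|\le e^{-\gamma N},$$
where $g$ lies in a fixed closed ball $\mathcal C$ of $C^{1-1/r}$. This ball is compact in $C(\T)$. Let $\delta_0$ be given by Step 1 for this $\mathcal C$ and $\eps=e^{-\gamma N}$.

Suppose that $\delta\le\delta_0$. For a good outcome, \eqref{step1}, Jensen's inequality and the bound $(M_Re^{-\gamma N})^\beta\le\lambda$ give
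$$|\fP_1F(u_N)-\fP_1F(v_N)|\le\lambda[F]_1\delta^\beta(1+\alpha C_1\omega_N)+C\delta[F]_0 .$$
For any other outcome we keep the same force for one more step. Since $e^{\Lambda(N+1)\beta}\le B$, Proposition \ref{stab} bounds the left side by $B[F]_1\delta^\beta(1+\alpha C_1\omega_N)$. These outcomes have probability at most $(\omega+\E\omega_N)/R\le3C_0\omega/R$. Taking expectations,
\begin{align*}
|\fP_{N+1}F(u)-\fP_{N+1}F(v)|&\le[F]_1\delta^\beta\Big(\lambda+\frac{3BC_0}{R}\,\omega+\alpha BC_0C_1(e^{-cN}\omega+1)\Big)+C\delta[F]_0\\
&\le[F]_1\delta^\beta\Big(\lambda_1+\frac\alpha2\omega\Big)+C\delta[F]_0 .
\end{align*}
If instead $\delta>\delta_0$, the left side is at most $2C_0[F]_0\,\omega\le C[F]_0\delta^\beta(1+\alpha\omega)$. This proves \eqref{DF}. By iteration, there is $C_2\ge1$ such that
\begin{equation}\label{DFit}
[\fP_{k(N+1)}F]_1\le\lambda_1^k[F]_1+C_2[F]_0\qquad\text{for all }k\ge1 .
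\end{equation}

\vspace{2mm}
\textbf{Step 3. Spectral gap.} By Proposition \ref{reg}(ii), we can choose $n=k(N+1)$ with $\lambda_1^k\le\frac12$ and $C_0e^{-cn}\le\frac14$, and an event of probability $\pi_0>0$ on which
\begin{equation}\label{close}
4C_2\,d(u_n,v_n)^\beta(1+\alpha\omega_n)\le\tfrac12\qquad\text{whenever }\omega(u,v)\le4C_0 .
\end{equation}
Put $\alpha_0=\pi_0/(8C_0)$, and let $[F]$ be the least constant such that
$$|F(u)-F(v)|\le[F]\min\big\{1+\alpha_0\omega,\ 4C_2\,d(u,v)^\beta(1+\alpha\omega)\big\}.$$
Suppose that $[F]\le1$. Then $[F]_0\le1$ and $[F]_1\le4C_2$, so \eqref{DFit} gives $[\fP_nF]_1\le\frac34\cdot4C_2$.

If $\omega\ge4C_0$, then $\E\omega_n\le\omega/2$, and hence
$$|\fP_nF(u)-\fP_nF(v)|\le1+\tfrac12\alpha_0\omega\le\frac{1+2\alpha_0C_0}{1+4\alpha_0C_0}\,(1+\alpha_0\omega).$$
If $\omega\le4C_0$, then $\E\omega_n\le2C_0$, and \eqref{close} gives
$$|\fP_nF(u)-\fP_nF(v)|\le\tfrac12\pi_0+(1-\pi_0)+2\alpha_0C_0=1-\tfrac14\pi_0 .$$
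Thus $\fP_n$ is a strict contraction for the seminorm $[\,\cdot\,]$. Consequently, with a new $c>0$,
\begin{equation}\label{gap}
|\fP_kF(u)-\fP_kF(v)|\le Ce^{-ck}[F]\,\omega(u,v),\qquad u,v\in Y_\infty,\quad k\ge0 .
\end{equation}

\vspace{2mm}
\textbf{Step 4. The stationary measure.} The chain is Feller on $Y\subset C^1$, and the sets $Y_R$ are compact. By Proposition \ref{reg}(i), the Krylov--Bogolyubov argument applied to $u_0=0$ gives a stationary measure $\mu$ on $Y$ with $\int\cW\,d\mu<\infty$.

Let $F:H^s\to[-1,1]$ be $1$-Lipschitz. Since $W^{2,r}\subset H^{s_1}$, interpolation between $L^2$ and $H^{s_1}$ gives
$$|F(u)-F(v)|\le2\|u-v\|_{H^s}^\theta\le Cd(u,v)^{\chi\theta}\omega(u,v).$$
As $\beta\le\chi\theta$ and $d$ is bounded on $Y$, we have $[F]\le C$. Integrating \eqref{gap} in $v$ against $\mu$, we obtain
\begin{equation}\label{gap2}
\Big|\fP_kF(u)-\int F\,d\mu\Big|\le Ce^{-ck}\cW(u),\qquad u\in Y_\infty .
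\end{equation}
A solution starting in $\cG\cap W^{2,r}$ enters some $Y_R$ after a deterministic time, so \eqref{rate} follows.

Next let $\|u_0\|_{C^1}\le\rho/2$, and let $\nu$ be a limit point of the laws of $u(n)$. Fix $k$. By Proposition \ref{reg}(iii) and the Feller property, $\nu=\fP_k^*\nu_k$ for another limit point $\nu_k$, and $\int\cW\,d\nu_k\le C$. Integrating \eqref{gap2} against $\nu_k$ and letting $k\to\infty$ shows that $\nu=\mu$. Hence the law of $u(n)$ converges to $\mu$ in $C^1$. Every solution starting in $\cG$ almost surely visits the ball of radius $\rho/2$, so the strong Markov property extends this convergence to all $u_0\in\cG$. Uniqueness of the stationary measure follows by dominated convergence. \qed

\section{Proof of the Propositions}

\subsection{Proof of Proposition \ref{wp}}
We use Lagrangian variables, as in \cite{Mis}. With $v=u\circ q$, equation \eqref{vel} becomes
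$$q_t=v,\qquad v_t=-\gamma v-P_x\circ q+(G*\eta)\circ q .$$
Put $g=(v^2+2\kappa v)q_y+v_y^2/(2q_y)$. Then
$$(P\circ q)(y)=\int_{y-2\pi}^yG(q(y)-q(z))g(z)\,dz,$$
and $P_x\circ q$ is given by the same formula with $G'$ in place of $G$. Moreover, $\partial_y(P_x\circ q)=(P\circ q)q_y-g$. So for every $k\ge1$ we have an ordinary differential equation on the open set $\{q_y>0\}$ of $C^k\times C^k$, whose right side is smooth in $(q,v)$ and locally integrable in $t$. This gives existence, uniqueness and continuous dependence.

For $k\ge2$ the highest derivatives solve linear equations, so the lifespan does not depend on $k$. The solution can be continued as long as $u$ and $u_x$ stay bounded. For smooth solutions,
$$\frac d{dt}\|u\|_{H^1}^2+2\gamma\|u\|_{H^1}^2=2\int\eta u\,dx,$$
and \eqref{energy} follows by approximation.

Let $B$ bound the integral of $\|V\|$ over unit time intervals. On $[t_0,t_0+1]$ put $z=p-\int_{t_0}^tV(\tau,q)\,d\tau$, so that $|z-p|\le B$. There is $L_0\ge5$ such that
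$$\dot z=-\gamma p-\tfrac12p^2\le-\tfrac14z^2\qquad\text{whenever }|z|\ge L_0 .$$
If $z(t_0)\le-L_0$, then $z$ blows up before $t_0+1$. Also $z\le\max(z(t_0),L_0)$ throughout, and $z(t_0+1)\le L_0$. This proves (i) and (ii) with $L_1=L_0+B$. Assertion (iii) follows from (i) and the continuation criterion. \qed

\subsection{Proof of Proposition \ref{stab}}
The first bound holds because $G$ and $G'$ have bounded variation. Write $d$ for $d(u(\tau),v(\tau))$, and let $V,\hat V$ be the potentials in \eqref{ric} for $u,v$. Then $\|\hat V-V\|\le C(d+\|\hat\eta-\eta\|)$ and $\|\hat V\|_{C^1}\le C(1+\|\hat\eta\|)$. The difference $w=v-u$ solves
$$w_t+vw_x+\gamma w=-u_xw-(P[v]-P[u])_x+G*(\hat\eta-\eta),$$
so $\|w(t)\|\le\|w(0)\|+C\int_0^t(d+\|\hat\eta-\eta\|)\,d\tau$.

By \eqref{ric}, $\frac d{dt}(p^2J)=(2pV-2\gamma p^2)J$. Take a test function at time $t$ as in the definition of $d$, and extend it backwards by $\varphi_\tau+v\varphi_x=0$. This preserves $\|\varphi\|$ and $\|\varphi_x\|_{L^1}$. With $e=v_x^2-u_x^2$ we obtain
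$$\frac d{d\tau}\int e\varphi\,dx=\int\Big(-2\gamma e\varphi+wu_x^2\varphi_x-2w(\hat V\varphi)_x+2u_x(\hat V-V)\varphi\Big)dx .$$
The right side is at most $C(1+\|\hat\eta\|)d+C\|\hat\eta-\eta\|$. We integrate, take the supremum over $\varphi$, and apply Gronwall's lemma. \qed

\subsection{Proof of Proposition \ref{reg}}
Define
$$a(\tau,t,y)=\exp\Big(-\int_\tau^t(\gamma+p(t',y))\,dt'\Big)=e^{-\gamma(t-\tau)}\frac{J(\tau,y)}{J(t,y)},\qquad A(\tau,t)=\sup_ya(\tau,t,y).$$
Keep $V$ and $q$ fixed in \eqref{ric}. A direct computation shows that the solution of \eqref{ric} with initial value $p(0,y)-\delta$ is
\begin{equation}\label{test}
p(t,y)-\frac{\delta\,a(0,t,y)}{1-\frac\delta2\int_0^ta(0,\tau,y)\,d\tau}.
\end{equation}
The first lemma turns the absence of breaking into bounds on $a$.

\begin{lemma}\label{ripple}
Let $u_0^n,u_0\in Y$ with $u_0^n\to u_0$ in $H^1$. Suppose that $y_n\to y$ and $\partial_xu_0^n(y_n)\to u_0'(y)-\delta$ for some $\delta>0$. Then, for every admissible force, the solution issued from $u_0$ satisfies
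$$\sup_ta(0,t,y)\le\frac{2L}\delta,\qquad\int_0^\infty a(0,t,y)\,dt\le\frac2\delta .$$
\end{lemma}

\begin{proof}
By \eqref{dcomp} and Proposition \ref{stab}, $u^n-u$ and $V^n-V$ tend to zero uniformly on bounded time intervals. Hence $q^n(t,y_n)\to q(t,y)$. The slopes $p^n(t,y_n)$ solve \eqref{ric} and are bounded by $L$, so they converge to the function \eqref{test}. This function is therefore global and bounded by $L$. Its denominator stays in $(0,1]$, and both bounds follow.
\end{proof}

Let $\|u_0\|_{C^1}\le\rho$ and $y\in\T$. Choose ripples $\chi_n$ with $\|\chi_n\|_{C^1}\le1$, $\chi_n'(y)=1$ and supports shrinking to $y$. By \eqref{ball}, the lemma applies to $u_0^n=u_0-\rho\chi_n$. Thus, for every admissible force,
\begin{equation}\label{abound}
\|u_0\|_{C^1}\le\rho\quad\Longrightarrow\quad A(0,t)\le A_0:=\frac{2L}\rho,\qquad\int_0^\infty a(0,t,y)\,dt\le\frac2\rho .
\end{equation}

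We next show that a small force makes solutions small in $C^1$. This does not follow from \eqref{energy}, because \eqref{ric} with $V=0$ has the second equilibrium $p=-2\gamma$.

\begin{lemma}\label{calm}
For each $\eps>0$ there are an integer $T_\eps$ and $\eps'>0$ with the following property. If $u_0\in Y$, $n>T_\eps$, and the force is admissible with $\|\eta_j\|_E\le\eps'$ for $j\le n$, then $\|u(t)\|_{C^1}\le\eps$ for $T_\eps\le t\le n$.
\end{lemma}

\begin{proof}
We first find $\eps_0\in(0,\gamma)$ such that
\begin{equation}\label{exclude}
u\in Y,\quad\|u\|_{H^1}\le\eps_0\quad\Longrightarrow\quad u_x\ge-2\gamma+\eps_0 .
\end{equation}
If there is no such $\eps_0$, Lemma \ref{ripple} applies with $u_0=0$, some $y$ and some $\delta\ge2\gamma$. So the solution issued from zero satisfies $\int_0^\infty a(0,t,y)\,dt\le1/\gamma$ for every admissible force. Since $a(0,t,y)\ge e^{-\gamma t}(1-\int_0^tp)$, this implies
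\begin{equation}\label{sign}
\int_0^\infty e^{-\gamma t}p(t,y)\,dt\ge0 .
\end{equation}

Take the force equal to $\lambda e_j$ on $[0,1]$ and to zero afterwards, with $\lambda$ small and of either sign. The standard energy estimate
$$\frac d{dt}\|u\|_{H^4}\le-\gamma\|u\|_{H^4}+C\|u\|_{H^4}^2+C\|\eta\|$$
gives $\|u(t)\|_{H^4}\le C|\lambda|$ for all $t$. Hence $u=\lambda w+O(\lambda^2)$ in $H^3$, uniformly in $t$, where
$$w_t+\gamma w+2\kappa G'*w=\mathbf 1_{[0,1]}(t)\,G*e_j,\qquad w(0)=0 .$$
It follows that $p(t,y)=\lambda w_x(t,y)+O(\lambda^2(1+t))$. By \eqref{sign}, the function $w_j=\int_0^\infty e^{-\gamma t}w\,dt$ satisfies $w_j'(y)=0$. On the other hand,
$$2\gamma w_j+2\kappa G'*w_j=G*\int_0^1e^{-\gamma t}e_j(t)\,dt .$$
The right sides span $\cH$ as $j$ varies, and the operator on the left is invertible on $\cH$. So the $w_j$ span $\cH$, and their derivatives cannot all vanish at $y$. This contradiction proves \eqref{exclude}.

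All solutions of $\dot p=-\gamma p-\frac12p^2$ starting in $[-2\gamma+\eps_0,L]$ satisfy $|p|\le\eps/2$ after some integer time $T_1$. Hence solutions of \eqref{ric} starting in this interval satisfy $|p|\le\eps$ on $[T_1,T_1+1]$, provided $\int_0^{T_1+1}\|V\|$ is small. By \eqref{energy},
$$\|u(t)\|_{H^1}\le R_0e^{-\gamma t}+C\eps'\qquad\text{for }t\le n .$$
Choose an integer $T_0$ large and $\eps'$ small. Then \eqref{exclude} applies to $u(T_0)$, and $\|u\|$ and $\int\|V\|$ are as small as required on $[T_0,T_0+T_1+1]$. This gives the claim on $[T_\eps,T_\eps+1]$ with $T_\eps=T_0+T_1$. The invariance of $Y$ gives it on the later unit intervals.
\end{proof}

\begin{lemma}\label{decay}
There are $\theta\in(0,1)$ and $c,C>0$ such that $\E A(k,n)^\theta\le Ce^{-c(n-k)}$ for all $u_0\in Y$ and all integers $0\le k\le n$.
\end{lemma}

\begin{proof}
We may take $k=0$. Let $\eps=\min(\rho,\gamma/2)$, and fix an integer $T>T_\eps$ with $A_0e^{-\gamma(T-T_\eps)/2}\le\frac12$. Cut the time axis into blocks of length $T$. Call a block \emph{calm} if $\|\eta_j\|_E\le\eps'$ throughout it. Blocks are calm independently, with the same positive probability.

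Let $t_1<t_2$ be the right endpoints of two consecutive calm blocks. Then $\|u(t_1)\|_{C^1}\le\rho$, so $A(t_1,t)\le A_0$ for all $t\ge t_1$, by \eqref{abound}. Also $|p|\le\gamma/2$ during the last $T-T_\eps$ units of time before $t_2$. Since $A$ is submultiplicative, $A(t_1,t_2)\le\frac12$.

Let $I$ be the index of the first calm block, and let $Z$ be the number of calm blocks contained in $[0,n]$. Using $A(\tau,t)\le e^{L(t-\tau)}$ up to the end of the first calm block, we get
$$A(0,n)\le2A_0\,e^{LTI}\,2^{-Z}.$$
The variable $I$ is geometric and $Z$ is binomial. For small $\theta$ we have $\E e^{2\theta LTI}<\infty$ and $\E2^{-2\theta Z}\le Ce^{-2cn}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\emph{Proof of (i).} The momentum $m=u-u_{xx}+\kappa$ of a smooth solution satisfies $m_t+um_x+2u_xm+\gamma m=f$, where $f=\gamma\kappa+\eta$. Hence
\begin{equation}\label{mom}
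m(t,q(t,y))J(t,y)=a(0,t,y)m_0(y)+\int_0^ta(\tau,t,y)f(\tau,q(\tau,y))J(\tau,y)\,d\tau .
\end{equation}
A change of variables and Minkowski's inequality give
\begin{equation}\label{Lr}
\|m(t)\|_{L^r}\le\Gamma(0,t)\|m_0\|_{L^r}+\int_0^t\Gamma(\tau,t)\|f(\tau)\|_{L^r}\,d\tau ,
\end{equation}
where
$$\Gamma(\tau,t)=\sup_y\exp\Big(-\int_\tau^t\big(\gamma+(2-\tfrac1r)p\big)\,dt'\Big).$$
By approximation, \eqref{Lr} holds for all data in $W^{2,r}$. This gives the deterministic bounds in (i).

For $u_0\in Y$ we have $\Gamma(k,n)\le e^{L(1-1/r)(n-k)}A(k,n)$. Fix $r\in(1,2]$ with $\theta L(1-\frac1r)\le c/2$, where $\theta$ and $c$ come from Lemma \ref{decay}. Then $\E\Gamma(k,n)^\theta\le Ce^{-c(n-k)/2}$. By \eqref{Lr},
$$\|m(n)\|_{L^r}^\theta\le\Gamma(0,n)^\theta\|m_0\|_{L^r}^\theta+C\sum_{k=1}^n\Gamma(k,n)^\theta ,$$
and taking expectations completes the proof of (i).

\emph{Proof of (ii).} We may assume that $\eps\le\gamma/4$. Consider the event that $\|\eta_j\|_E\le\eps'$ for all $j\le n$, which has positive probability. On this event, Lemma \ref{calm} gives $\|u(n)\|_{C^1}\le\eps$, and $\Gamma(\tau,n)\le e^{-\gamma(n-\tau)/2}$ for $\tau\ge T_\eps$. Hence
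$$\|m(n)\|_{L^r}\le e^{-\gamma(n-T_\eps)/2}\|m(T_\eps)\|_{L^r}+C,$$
with $C$ independent of $R$ and $\eps$. For large $n$ the first term is at most $1$, uniformly on $Y_R$.

\emph{Proof of (iii).} The first assertion follows from Lemma \ref{calm} and the Borel--Cantelli lemma. For the second we introduce a regularised slope. Given any $C^1$ solution, let $\tilde p$ solve \eqref{ric}, with the same $V$ and $q$, and with $\tilde p(0,y)=0$. As long as it exists, $\tilde p$ is $C^1$ in $y$. Define $\tilde a$ from $\tilde p$ as $a$ was defined from $p$. Let $g$ and $\tilde m$ be given by
$$g(t,q(t,y))=\tilde p(t,y),\qquad\tilde m=u+\kappa-g_x .$$
We have $V_x=2(u+\kappa)u_x-P_x+G*\eta-\eta$. Differentiating \eqref{ric} in $y$ and using \eqref{vel}, we find that $X=(\tilde m\circ q)J=(u\circ q+\kappa)J-\tilde p_y$ satisfies
$$\dot X=-(\gamma+\tilde p)X+(\tilde f\circ q)J,\qquad\tilde f=f+(u+\kappa)(g-u_x).$$
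Therefore
\begin{equation}\label{momt}
\tilde m(t,q(t,y))J(t,y)=\tilde a(0,t,y)(u_0(y)+\kappa)+\int_0^t\tilde a(\tau,t,y)\tilde f(\tau,q(\tau,y))J(\tau,y)\,d\tau .
\end{equation}

Now let $\|u_0\|_{C^1}\le\rho/2$. The function $\tilde p$ is given by \eqref{test} with $\delta=u_0'(y)$. By \eqref{abound}, the denominator there stays in $[\frac12,\frac32]$. Moreover, $\tilde a(0,t,y)$ equals $a(0,t,y)$ divided by the square of this denominator. Thus $\tilde p$ is global, and
$$\|g(t)-u_x(t)\|\le\rho A(0,t)\le2L,\qquad\tilde a(\tau,t,y)\le9a(\tau,t,y).$$
By Lemma \ref{decay}, $\|g(n)-u_x(n)\|\to0$ in probability. The proof of (i), applied to \eqref{momt}, gives $\E\|g(n)\|_{W^{1,r}}^\theta\le C$. So the pairs $(u(n),g(n))$ are tight in $C(\T)^2$, and the pairs $(u(n),u_x(n))$ have the same limit points in law. The bound on $\int\cW\,d\nu$ follows by lower semicontinuity. \qed

\subsection{Proof of Proposition \ref{linprop}}
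The definition \eqref{lin} gives $\|K_uw\|_{W^{1,r}}\le C(M)\|w\|$. The integral equation for $\cU_u$ is
$$w(t,q(t,y))=e^{-\gamma(t-\tau)}w(\tau,q(\tau,y))-\int_\tau^te^{-\gamma(t-t')}(K_uw)(t',q(t',y))\,dt' .$$
It is solved by Picard iteration, and the series converges in operator norm, uniformly in $u$. For $w\in C^1$, formula \eqref{K2} shows that $K_uw$ depends continuously on $u\in C^1$. By the uniform bound, the same holds for $w\in C(\T)$. The flow also depends continuously on $u$. So each term of the series is strongly continuous in $(u,t,\tau)$, and so is the sum.

The flow maps are bi-Lipschitz and $W^{1,r}\subset C^{1-1/r}$, so the integral term satisfies \eqref{split}. Finally, the nonlinearity in \eqref{vel} is quadratic. Hence $v-u$ solves exactly the linearised equation at the midpoint $\bar u$, which is \eqref{mid}. \qed

\section{Proof of Theorem \ref{second}}

\subsection{The critical amplitude}
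The sets $\sigma\cK$ increase with $\sigma$, so the corresponding sets $\cG$ decrease. It is therefore enough to treat small and large $\sigma$.

If $\sigma$ and $\|u_0\|_{C^1}$ are small, then $\sup_t\int_t^{t+1}\|V\|$ is small, by \eqref{energy}. As long as $|p|\le\gamma$ we have $\frac d{dt}|p|\le-\frac\gamma2|p|+\|V\|$. So $|p|$ never reaches $\gamma$, and (a) fails.

For large $\sigma$, consider first $\gamma=\kappa=0$, $u_0=0$ and the force $\sin x$ on the time interval $[0,4]$. The solution is odd. At $x=\pi$ its slope satisfies
$$\dot p=-\tfrac12p^2-P-\tfrac12\le-\tfrac12(1+p^2),$$
so it breaks by time $\pi$. Breaking persists for the parameters $(\gamma/\lambda,\kappa/\lambda)$ with $\lambda\ge4$ large. The scaling $u\mapsto\lambda u(\lambda t,x)$ then gives a force, supported in $[0,1]$, that breaks the solution of \eqref{CH} issued from zero. After a small perturbation this force is a finite combination of the $e_j$. It is then admissible for all large $\sigma$.

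Fix such a $\sigma$, let $R_0$ and $L$ be the corresponding constants, and let $v$ be this breaking solution. There are $t_0$ and $x_1<x_2$ such that
\begin{equation}\label{steep}
v(t_0,x_2)-v(t_0,x_1)<-L(x_2-x_1).
\end{equation}
Almost surely, the noise contains arbitrarily long runs of arbitrarily small pieces, followed by $\lceil t_0\rceil$ pieces arbitrarily close to those that drive $v$. Suppose that a solution $u$ with such a noise were global. By Proposition \ref{wp}, $|u_x|\le L$ for all large $t$. At the end of a long run, $\|u\|_{H^1}$ is small by \eqref{energy}. By \eqref{dcomp} and Proposition \ref{stab}, a time $t_0$ later $u$ is uniformly as close to $v(t_0)$ as we wish. This contradicts \eqref{steep}, and proves (i).

\subsection{Positive momentum}
Under the assumption of (ii), $\kappa>0$ and $f=\gamma\kappa+\eta\ge2f_0$ for some $f_0>0$ and all admissible forces. For smooth data with $m_0\ge0$, formula \eqref{mom} gives $m\ge0$. As observed in \cite{CE}, this implies $|u_x|\le u+\kappa$, because $u+\kappa=G*m$ and $|G'|\le G$. So the solution is global. By mollification the same holds for $C^1$ data.

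It remains to show that (a) fails. This needs a separate argument, since $C^1$-small data may have momentum of both signs and of any size. Let $u_0$ be smooth with $\|u_0\|_{C^1}\le\eps$, and let the force be admissible. Let $M\ge1$ bound $|u+\kappa|$ for all data with $\|u_0\|_{C^1}\le1$, and assume $\eps<\min(1,\kappa,f_0/M)$. We use the regularised slope $\tilde p$ of Section 4.3. Let $[0,T)$ be the maximal interval on which $u$ and $\tilde p$ exist and
\begin{equation}\label{boot}
\|p(t)-\tilde p(t)\|\le f_0/M,\qquad\int_0^t\|p-\tilde p\|\,d\tau\le1 .
\end{equation}
The constants below do not depend on $\eps$, $T$ or the force.

On $[0,T)$ we have $\tilde f\ge f_0$, so \eqref{momt} gives $\tilde m\ge0$. Thus $g_x\le M$, that is,
\begin{equation}\label{semi}
\tilde p(t,z)-\tilde p(t,y)\le M\big(q(t,z)-q(t,y)\big)\qquad\text{for }z>y .
\end{equation}
By periodicity, and because $p$ vanishes somewhere, $|\tilde p|\le M_1:=2\pi M+f_0/M$. Integrating \eqref{momt} in $y$ and using $\int\tilde m\,dx=\int(u+\kappa)\,dx$, we get
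\begin{equation}\label{mass}
\int_0^t\!\!\int_\T\tilde a(\tau,t,z)J(\tau,z)\,dz\,d\tau\le2\pi M/f_0 .
\end{equation}
We turn this average bound into a pointwise one, using hyperbolic times in the sense of Pliss \cite{Pl}.

Fix $t<T$ and $y$. Let $\Sigma$ be the set of $\tau\in[0,t]$ such that
$$\int_\tau^{t'}\big(\tilde p(\cdot,y)+\tfrac\gamma2\big)\le0\qquad\text{for all }t'\in[\tau,t].$$
Let $l=\min(1,\gamma/(20M))$. For $\tau\in\Sigma$, choose $y_1>y$ with $q(\tau,y_1)-q(\tau,y)=l$, and put $\Delta(t')=q(t',y_1)-q(t',y)$. As long as $M\int_\tau^{t'}\Delta\le1$, the bounds \eqref{boot} and \eqref{semi} give
$$\Delta(t')=\int_y^{y_1}J(\tau,z)\exp\Big(\int_\tau^{t'}p(\cdot,z)\Big)dz\le e^2\,l\,e^{-\gamma(t'-\tau)/2}.$$
Since $2e^2Ml/\gamma<1$, it follows that $M\int_\tau^t\Delta<1$. By \eqref{semi} again, $\tilde a(\tau,t,z)\ge e^{-1}\tilde a(\tau,t,y)$ for $z\in[y,y_1]$. Hence \eqref{mass} implies
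\begin{equation}\label{onSigma}
\int_\Sigma\tilde a(\tau,t,y)\,d\tau\le C_3:=\frac{2\pi eM}{f_0l}.
\end{equation}

Now define
$$h(\tau)=-\int_\tau^t\big(\tilde p(\cdot,y)+\tfrac\gamma2\big),\qquad h^*(\tau)=\max_{[\tau,t]}h,\qquad H(\tau)=e^{h^*(\tau)-\gamma(t-\tau)/2}.$$
Then $\Sigma=\{h=h^*\}$, and $H(\tau)\ge\tilde a(\tau,t,y)$ with equality on $\Sigma$. The Lipschitz function $h^*$ is locally constant off $\Sigma$, and its derivative is at least $-M_1$ almost everywhere on $\Sigma$. Hence
$$H'\ge\tfrac\gamma2H-M_1\mathbf 1_\Sigma\,\tilde a(\cdot,t,y).$$
Integrating, and using $H(t)=1$ and \eqref{onSigma}, we obtain
$$\tilde a(\tau,t,y)+\frac\gamma2\int_\tau^t\tilde a(t',t,y)\,dt'\le C_4:=1+M_1C_3\qquad(0\le\tau\le t<T).$$

We conclude as in Datko's theorem \cite{Da}. Averaging the identity $\tilde a(\tau,t,y)=\tilde a(\tau,t',y)\tilde a(t',t,y)$ over $t'\in[\tau,t]$ gives
$$\tilde a(\tau,t,y)\le\frac{2C_4^2}{\gamma(t-\tau)}.$$
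By multiplicativity, $\tilde a(0,t,y)\le Ce^{-ct}$. Formula \eqref{test}, with the roles of $p$ and $\tilde p$ exchanged, then gives
$$\|p(t)-\tilde p(t)\|\le2C\eps e^{-ct}$$
for small $\eps$. For small $\eps$ this strictly improves \eqref{boot}. Since $p$ and $\tilde p$ are bounded on $[0,T)$, we must have $T=\infty$. So (a) fails, and Theorem \ref{main} gives (b). \qed

\section{Appendix}

We show that the setting of Theorem \ref{second}(ii) is not one in which all solutions with the same force approach each other. Fix $\kappa>0$. We look for travelling waves $u=\Phi(x-ct)$, where $\Phi=A\cos x+\Phi^\perp$ and $\Phi^\perp\in H^4$ contains only the modes $|k|\ge2$. The required force $\zeta(x-ct)$ is determined by
$$G*\zeta=\Big(-c\Phi+\tfrac12\Phi^2+P[\Phi]\Big)_x+\gamma\Phi .$$
At $(\Phi,c,\gamma)=(0,\kappa,0)$, the linearisation of the right side has symbol $ik\kappa(1-k^2)/(1+k^2)$, which is invertible on the modes $|k|\ge2$. By the implicit function theorem, for $(A,c,\gamma)$ near $(0,\kappa,0)$ there is a unique small $\Phi^\perp$ for which $\zeta\in\operatorname{span}\{\sin x,\cos x\}$. Let $z(A,c,\gamma)$ be the amplitude of this $\zeta$. Then $z(0,c,\gamma)=0$.

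For $\gamma=0$ the profile is even. The Stokes expansion gives $\Phi^\perp=\frac{A^2}{2\kappa}\cos2x+O(|A|^3+A^2|c-\kappa|)$ and
$$z(A,c,0)=2|A|\,\Big|\kappa-c+\frac{3A^2}{4\kappa}+O\big(|A|^3+A^2|c-\kappa|\big)\Big| .$$
So for each small $A_*>0$ there is a speed $c>\kappa$ near $\kappa$ with $z(A_*,c,0)=0$, while $z(A_2,c,0)>0$ for some $A_2\in(0,A_*)$. For small $\gamma>0$ we then have
$$z(0,c,\gamma)\le z(A_*,c,\gamma)<z(A_2,c,\gamma),\qquad z(A_*,c,\gamma)\le C\gamma A_* .$$
By the intermediate value theorem, $z(A_1,c,\gamma)=z(A_*,c,\gamma)$ for some $A_1\in[0,A_2)$. After a translation, the waves with amplitudes $A_1$ and $A_*$ are driven by the same force, and their distance is a positive constant.

Both waves have positive momentum if $A_*$ is small. The Haar coefficients of their force in generation $j$ are $O(\gamma A_*2^{-j})$. So, if $A_*$ is small, this force is admissible for the Haar noise normalised by $\sup_{\zeta\in\cK}\|\zeta\|_{L^\infty}=\gamma\kappa/2$. For this noise, Theorem \ref{second}(ii) nevertheless gives a unique and exponentially mixing stationary measure.

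\end{document}
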